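\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}

\title{Distributed Extra-gradient with Quantization:\\ A Short Proof of the Convergence Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Q-GenX, the method of \citet{QGenX} for monotone variational inequalities on $K$ processors with quantized communication. Its main guarantee is that one adaptive step-size gives an expected gap of $\Oc(1/\sqrt T)$ under absolute noise and $\Oc(1/T)$ under relative noise. We derive both rates from one identity for the dual iterate, with the original hypotheses and step-size, for all three variants and for changing quantization levels. The same identity improves the second rate to $o(1/T)$. For the two extrapolating variants and any continuous operator, it also gives the stated $1/\sqrt{KT}$ leading term with an explicit constant. The original bounds do not hold uniformly in $K$ and $T$, and we give counterexamples.
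\end{abstract}

\section{Introduction}
Convex minimization, convex--concave saddle-point problems and monotone games have a common formulation. One is given an operator $A:\R^d\to\R^d$ with $\ip{A(x)-A(x')}{x-x'}\ge0$ for all $x,x'$, and seeks $x^*$ such that
\begin{equation}\tag{VI}\label{VI}
\ip{A(x^*)}{x-x^*}\ge0\quad\text{for all }x\in\R^d,
\end{equation}
that is, $A(x^*)=0$. When $K$ processors sample $A$ in parallel, exchanging the samples can cost more than computing them. Unbiased quantization reduces this cost \citep{QSGD,ALQ}.

The paper of \citet{QGenX}, called \emph{the source} below, combines quantization with an adaptive extra-gradient scheme. Its main result, Theorems 3 and 4 there, bounds the expected gap after $T$ iterations by
\begin{align}
&\Oc\bigg(\frac{\big(M\sum_j\sqrt{\epsilon_{Q,j}T_j/T}+\sigma\big)D^2}{\sqrt{TK}}\bigg)&&\text{under absolute noise,}\tag{Abs}\label{Abs}\\
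&\Oc\bigg(\frac{\big((c+1)\sum_j\epsilon_{Q,j}T_j/T+c\big)D^2}{KT}\bigg)&&\text{under relative noise and co-coercivity.}\tag{Rel}\label{Rel}
\end{align}
The symbols are defined in Sections~\ref{sec:setup}--\ref{sec:theory}. We address two questions: 1) can both rates be obtained from one short calculation? 2) in what sense do the displayed prefactors hold?

\subsection{Summary of contributions}
\begin{itemize}
\item We prove \eqref{Abs} and \eqref{Rel} for every fixed instance, with no added hypothesis. The whole argument is Appendices~\ref{app:template}, \ref{app:absa} and~\ref{app:rela}. It expands one square, telescopes, and solves one quadratic inequality.
\item Two further arguments remove the instance from the hidden constants when $T$ is large. For \eqref{Rel} this is always possible. For \eqref{Abs} it is possible if $A$ is continuous and the method extrapolates.
\item We show that neither of these two conditions can be dropped, and that both bounds are false if read uniformly in $K$ and $T$.
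\end{itemize}

\subsection{Related work}
Extra-gradient is due to \citet{Kor}. Arguing with the accumulated dual vector goes back to \citet{Nes07,Nes09}, and our template inequality is a Euclidean optimistic regret bound in the style of \citet{RS}. The step-size sum is standard in adaptive learning \citep{ACG}.

The closest earlier work, besides the source, is \citet{Sifting}, who obtain both rates for co-coercive operators on one processor. The idea of bounding the inverse step-size in terms of itself comes from these two papers. The source proves its template inequality through several three-point identities. It then uses two compression lemmas and a martingale lemma of \citet{BL}, treats fixed levels, and refers to \citet{ALQ} for changing levels. Here the template takes one identity, the noise term needs only Cauchy--Schwarz, and changing levels need no separate step. The long chain of relative-noise estimates reduces to \eqref{self}. Our route also avoids two incorrect steps (Remark~\ref{rem:limits}).

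Among other work, \citet{QODA} extend the optimistic variant to layer-wise quantization. \citet{Hsieh} treat relative noise with two learning rates and use delayed step-sizes to decouple them from the noise; we borrow the delay for the analysis in Appendix~\ref{app:absb}. \citet{CRSN} analyze different adaptive rules on compact domains. \citet{NDDG} give minimax rates for distributed methods that may use the problem parameters. Their hard instances depend on the horizon, whereas our $o(1/T)$ bound concerns a fixed instance. Such little-$o$ rates are known for gradient and coordinate descent \citep{LW}.

\section{Problem setup}\label{sec:setup}
The operator $A$ is monotone throughout, and the assumptions are those of the source.

\begin{assumption}[Existence]\label{as:ex}
Problem \eqref{VI} has a solution $x^*$.
\end{assumption}

Fix a compact neighborhood $\Cc$ of $x^*$ and set
\[
\Gap_\Cc(z)=\sup_{x\in\Cc}\ip{A(x)}{z-x},\qquad D=\max_{x\in\Cc}\|x\|.
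\]
Taking $x=x^*$ shows that the gap is nonnegative. The oracle returns a random vector $g(x)$ with $\E g(x)=A(x)$ and $\|g(x)\|\le M$ almost surely, where $M>0$. It obeys one of two noise models.

\begin{assumption}[Absolute noise]\label{as:abs}
$\E\|g(x)-A(x)\|^2\le\sigma^2$ for all $x$.
\end{assumption}
\begin{assumption}[Relative noise]\label{as:rel}
For some $c>0$, $\E\|g(x)-A(x)\|^2\le c\|A(x)\|^2$ for all $x$.
\end{assumption}

\section{Quantized generalized extra-gradient}
\subsection{System model and algorithm}
\begin{definition}[Random quantization]
Fix integers $q,s\ge1$. Given levels $0=\ell_0<\ell_1<\dots<\ell_{s+1}=1$ and $v\ne0$, round each $|v_i|/\|v\|_q$ at random to one of the two adjacent levels, preserving its mean. Restoring the signs and the factor $\|v\|_q$ gives $Q_\ell(v)$. Put $Q_\ell(0)=0$.
\end{definition}

In a \emph{call at $x$}, each processor broadcasts a \emph{message} $Q_\ell(g(x))$, using fresh independent randomness. The levels are updated at the start of prescribed iterations and may depend on the past. Let $B$ be an almost sure bound on the norms of all messages. Since $\|Q_\ell(v)\|\le\sqrt d\,\|v\|_q\le d\|v\|$, one can always take $B=dM$.

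We write $Z_t,u_{k,t},v_{k,t}$ for the source's $X_{t+1/2},\hat V_{k,t},\hat V_{k,t+1/2}$, and $u_t,v_t$ for the averages over $k$. Starting from $Y_1=0$, as in the source's proof, the method is
\begin{equation}\tag{Q-GenX}
X_t=\gamma_tY_t,\qquad Z_t=X_t-\gamma_tu_t,\qquad Y_{t+1}=Y_t-v_t,
\end{equation}
where the $v_{k,t}$ are the messages of a call at $Z_t$. Its three variants are:
\begin{itemize}
\item \emph{dual averaging} (DA), where $u_{k,t}=0$;
\item \emph{dual extrapolation} (DE), where the $u_{k,t}$ are the messages of a call at $X_t$;
\item \emph{optimistic dual averaging} (OptDA), where $u_{k,t}=v_{k,t-1}$ and $u_{k,1}=0$.
\end{itemize}
The step-size is
\[
\gamma_t=\frac{K}{\sqrt{S_{t-1}}},\qquad S_t=1+\sum_{i=1}^t\Delta_i,\qquad \Delta_t=\sum_{k=1}^K\|v_{k,t}-u_{k,t}\|^2\le b:=4KB^2,
\]
with $S_{-1}=S_0=1$. The quantity to be bounded is $G_T=\Gap_\Cc\big(\frac1T\sum_{t\le T}Z_t\big)$.

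\subsection{Encoding}
Messages are coded losslessly, so the code does not affect the iterates. Let $N_{Q,j}$ bound the expected length of a message under the $j$th level sequence. For example, let $p$ be the law of the level of a uniformly chosen coordinate. Using $C_b$ bits for the norm, $\lceil\log_2(1/p_i)\rceil$ bits for level $i$ and one bit per nonzero sign gives the bound $C_b+d\big(\sum_ip_i\log_2(1/p_i)+2-p_0\big)$.

\section{Theoretical guarantees}\label{sec:theory}
The rates are expressed through the source's variance constant. For completeness we give that bound a short proof too.

\begin{theorem}[Variance bound]\label{thm:var}
Let $\bar\ell=\max_{1\le j\le s}\ell_{j+1}/\ell_j$ and $\theta=\ell_1d^{1/\min\{q,2\}}$. Then $\E\|Q_\ell(v)-v\|^2\le\epsilon_Q\|v\|^2$, where
\[
\epsilon_Q=\frac{(\bar\ell-1)^2}{4\bar\ell}+\begin{cases}\theta^2/4,&\theta\le2,\\ \theta-1,&\theta>2.\end{cases}
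\]
\end{theorem}

Suppose the $j$th level sequence is used in $T_j$ of the first $T$ iterations. Let $\epsilon_{Q,j}$ be its variance constant, or the expectation of that constant if the levels are random. Put
\[
\bar\epsilon_T=\frac1T\sum_j\epsilon_{Q,j}T_j,\qquad \nu_T^2=\bar\epsilon_TM^2+\sigma^2,\qquad \Lambda=1+b+\frac{D^2}K .
\]
An \emph{instance} consists of $A$, $\Cc$, the oracle, $K$, the variant and the rule for updating levels. Limits in $T$ are taken with the instance fixed.

\begin{theorem}[Q-GenX under absolute noise]\label{thm:abs}
Let Assumptions~\ref{as:ex} and~\ref{as:abs} hold.
\begin{itemize}
\item[(a)] For each variant and every $T\ge1$,
\[
\E G_T\le\frac{(1+D^2/K)\sqrt{1+4KT(1+\bar\epsilon_T)M^2}+b}{T}+\frac{D\nu_T}{\sqrt{KT}}.
\]
\item[(b)] If $A$ is continuous, then DE and OptDA satisfy
\[
\E G_T\le\frac{2(1+D^2)\,\nu_T}{\sqrt{KT}}+o\Big(\frac1{\sqrt T}\Big).
\]
\end{itemize}
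\end{theorem}

For the fast rate the source makes one more assumption.

\begin{assumption}[Co-coercivity]\label{as:co}
For some $\beta>0$, $\ip{A(x)-A(x')}{x-x'}\ge\beta\|A(x)-A(x')\|^2$ for all $x,x'$.
\end{assumption}

Under relative noise, choose $\kappa$ such that $\E\|Q_\ell(g(x))\|^2\le\kappa\|A(x)\|^2$ for all $x$ and all levels in use. The value $(1+c)d^2$ always works, and $(1+c)(1+\epsilon)$ works if $\epsilon_Q\le\epsilon$ throughout.

\begin{theorem}[Q-GenX under relative noise]\label{thm:rel}
Let Assumptions~\ref{as:ex}, \ref{as:rel} and~\ref{as:co} hold, and put $R=1+2K\kappa\Lambda\max\{3/\beta,4K/\beta^2\}$. For each variant:
\begin{itemize}
\item[(a)] $T\,\E G_T\le\Lambda R+D\sqrt{\kappa\Lambda R/(K\beta)}$ for every $T\ge1$;
\item[(b)] $TG_T\to0$ almost surely and in expectation.
\end{itemize}
\end{theorem}

\begin{corollary}[The source's Theorems 3 and 4]\label{cor}
Under their respective assumptions, \eqref{Abs} and \eqref{Rel} hold for every instance and all $T\ge1$, with constants depending on the instance. Each processor sends at most $\frac2T\sum_jT_jN_{Q,j}$ bits per iteration in expectation.

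Moreover, for all sufficiently large $T$, \eqref{Rel} holds with constant $1$. In the setting of Theorem~\ref{thm:abs}(b), \eqref{Abs} holds for all sufficiently large $T$ with constant $3+2/D^2$.
\end{corollary}
\begin{proof}
We have $\nu_T\le M\sum_j\sqrt{\epsilon_{Q,j}T_j/T}+\sigma$. Every level sequence has $\ell_1\ge1/2$ or $\bar\ell\ge2^{1/s}$, so $\epsilon_Q$, and hence $\nu_T$, is bounded away from zero. Also $c,D>0$. Parts (a) now give the bounds for all $T$, and parts (b) give those for large $T$. Finally, a processor sends at most two messages per iteration.
\end{proof}

\begin{remark}[Stronger readings are false]\label{rem:limits}
The source does not specify what its $\Oc$ hides. Its proofs absorb, among other things, $\beta$ and the initial step-size, which equals $K$. Appendix~\ref{app:ex} shows that some such dependence is necessary. In neither bound can the constant and the threshold on $T$ both be independent of $K$ (Example~\ref{ex1}). Theorem~\ref{thm:abs}(b) fails for discontinuous operators (Example~\ref{ex2}) and, with compression switched off, for DA (Example~\ref{ex3}). The factor $1/K$ in \eqref{Rel} is eventually valid because the gap is $o(1/T)$, so it should not be read as a finite-time speedup.

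Two steps of the source account for the discrepancy. Its template inequality has $\Delta_t/K^2$ in place of $\|v_t-u_t\|^2$, which is too small by a factor $K$ when the processors agree. Its absolute-noise proof also bounds the second moment of an uncompressed message by $\sigma^2$, which bounds only the variance.
\end{remark}

\section{Conclusions}
Both Q-GenX rates follow from tracking $\gamma_t\|Y_t\|^2$. Keeping a quarter of this quantity in the template inequality also controls the iterates, which gives the sharper bounds for large $T$. We do not quantify the little-$o$ terms. Doing so under a modulus of continuity or an error bound is a natural next step.

\appendix
\section{Appendix}
\paragraph{Notation.} Unmarked norms are Euclidean, and $\Fc_t$ is the history through iteration $t$. Put
\[
a_t=A(Z_t),\quad r_t=\ip{a_t}{Z_t-x^*}\ge0,\quad \xi_t=v_t-a_t,\quad \Xi_T=\sum_{t\le T}\xi_t,\quad W_T=\sum_{t\le T}\gamma_t\|v_t-u_t\|^2 .
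\]
Given everything that precedes a call at $x$, its $K$ messages are independent with mean $A(x)$. In particular, $\xi_t$ and $\ip{\xi_t}{Z_t}$ are martingale differences. Since $\gamma_t\le K$ and $\|Y_t\|\le Bt$, the iterates are bounded on each finite horizon.

\paragraph{Content of the appendix.} Appendix~\ref{app:var} proves the variance bound and Appendix~\ref{app:template} the template inequality. Appendices~\ref{app:abs} and~\ref{app:rel} treat the two noise models. Appendix~\ref{app:ex} contains the counterexamples.

\section{Proof of Theorem~\ref{thm:var} (variance bound)}\label{app:var}
Rounding $y\in[\ell_j,\ell_{j+1}]$ has variance $(\ell_{j+1}-y)(y-\ell_j)$. For $j\ge1$ this equals
\[
\frac{(\ell_{j+1}-\ell_j)^2y^2-\big((\ell_j+\ell_{j+1})y-2\ell_j\ell_{j+1}\big)^2}{4\ell_j\ell_{j+1}}\le\frac{(\bar\ell-1)^2}{4\bar\ell}\,y^2,
\]
which gives the first term of $\epsilon_Q$. The coordinates with $|v_i|<\ell_1\|v\|_q$ form a subvector $w$ and contribute
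\[
\ell_1\|v\|_q\|w\|_1-\|w\|^2\le\theta\|v\|\|w\|-\|w\|^2 .
\]
Maximizing over $0\le\|w\|\le\|v\|$ gives the second term.\qed

\section{Template inequality}\label{app:template}
\begin{proposition}[Template inequality]
On every sample path, for all $x\in\Cc$ and $T\ge1$,
\begin{equation}\label{template}
\sum_{t\le T}\Big(\ip{v_t}{Z_t-x}+\frac{\gamma_t}2\|u_t\|^2\Big)+\frac{\gamma_{T+1}}4\|Y_{T+1}\|^2\le\frac{D^2}K\sqrt{S_T}+\frac{W_T}2,
\end{equation}
and
\begin{equation}\label{ada}
W_T\le\sum_{t\le T}\frac{\Delta_t}{\sqrt{S_{t-2}}}\le2\sqrt{S_T}+2b .
\end{equation}
In particular, the right side of \eqref{template} is at most $\Lambda\sqrt{S_T}$.
\end{proposition}
\begin{proof}
Since $Z_t=\gamma_t(Y_t-u_t)$ and $Y_{t+1}=Y_t-v_t$,
\[
2\ip{v_t}{Z_t}=\gamma_t\big(\|Y_t\|^2-\|Y_{t+1}\|^2+\|v_t-u_t\|^2-\|u_t\|^2\big).
\]
As $\gamma_{t+1}\le\gamma_t$ and $Y_1=0$, the terms in $Y$ sum to at most $-\gamma_{T+1}\|Y_{T+1}\|^2$. To get \eqref{template}, halve the sum and add
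\[
-\sum_{t\le T}\ip{v_t}{x}=\ip{Y_{T+1}}x\le\frac{\gamma_{T+1}}4\|Y_{T+1}\|^2+\frac{D^2}{\gamma_{T+1}}.
\]
The first inequality in \eqref{ada} follows from $\|v_t-u_t\|^2\le\Delta_t/K$. For the second, sum
\[
\Delta_tS_{t-2}^{-1/2}\le\Delta_tS_t^{-1/2}+b\big(S_{t-2}^{-1/2}-S_t^{-1/2}\big)
\]
and use $\Delta_tS_t^{-1/2}\le2(\sqrt{S_t}-\sqrt{S_{t-1}})$.
\end{proof}

We take expectations in two ways. First, monotonicity gives
\[
TG_T\le\sup_{x\in\Cc}\sum_{t\le T}\ip{a_t}{Z_t-x}\le\sup_{x\in\Cc}\sum_{t\le T}\ip{v_t}{Z_t-x}-\sum_{t\le T}\ip{\xi_t}{Z_t}+D\|\Xi_T\|,
\]
so that
\begin{equation}\label{gap}
T\,\E G_T\le\frac{D^2}K\E\sqrt{S_T}+\frac12\E W_T+D\sqrt{\E\|\Xi_T\|^2}.
\end{equation}
Second, take $x=x^*$ in \eqref{template}. For every bounded stopping time $\tau$, in particular a constant one,
\begin{equation}\label{energy}
\E\Big[\sum_{t\le\tau}\Big(r_t+\frac{\gamma_t}2\|u_t\|^2\Big)+\frac{\gamma_{\tau+1}}4\|Y_{\tau+1}\|^2\Big]\le\Lambda\sqrt{\E S_\tau}.
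\end{equation}

\section{Proof of Theorem~\ref{thm:abs} (Q-GenX under absolute noise)}\label{app:abs}
\subsection{Part (a): the rate}\label{app:absa}
A message using the $j$th level sequence has mean squared error at most $\epsilon_{Q,j}M^2+\sigma^2$ and second moment at most $(1+\epsilon_{Q,j})M^2$. The errors of distinct messages are orthogonal. Hence
\[
\E\|\Xi_T\|^2\le T\nu_T^2/K,\qquad \E S_T\le1+4KT(1+\bar\epsilon_T)M^2 .
\]
Insert these bounds and \eqref{ada} into \eqref{gap}, using Jensen's inequality.\qed

\subsection{Part (b): the leading constant}\label{app:absb}
Once the step-size is small, $v_{k,t}-u_{k,t}$ is almost pure noise, and independence improves \eqref{ada} by a factor $K$. To make this precise, fix $\eta>0$, take $T>1/\eta$, and let $I_t$ be the indicator of $\{S_{t-2}>\eta T\}$. Then $I_1=I_2=0$, and $I_t$ and $\gamma_{t-1}$ are $\Fc_{t-2}$-measurable. Let $P_t=X_t$ for DE and $P_t=Z_{t-1}$ for OptDA, and put $\delta_t=A(Z_t)-A(P_t)$. Implied constants below may depend on $\eta$ and the instance, but not on $t\le T$.

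We first show that
\begin{equation}\label{delta}
\max_{3\le t\le T}\E\big[I_t\|\delta_t\|\big]\to0 .
\end{equation}
When $I_t=1$, we have $\gamma_t\le\gamma_{t-1}\le K/\sqrt{\eta T}$ and $\gamma_{t-1}-\gamma_t\le Kb(\eta T)^{-3/2}$. Thus $X_t-X_{t-1}=-\gamma_{t-1}v_{t-1}-(\gamma_{t-1}-\gamma_t)Y_t$ is $\Oc(T^{-1/2})$, and both $Z_t$ and $P_t$ lie within $\Oc(T^{-1/2})$ of $X_t$. By \eqref{energy} and $S_{t-1}\le1+bT$,
\[
\E\big[I_t\|X_t\|^2\big]\le\frac K{\sqrt{\eta T}}\,\E\big[\gamma_t\|Y_t\|^2\big]=\Oc(1).
\]
Now $A$ is bounded by $M$ and uniformly continuous on balls. Splitting according to whether $\|X_t\|\le\lambda$, Markov's inequality gives $\E[I_t\|\delta_t\|]\le o(1)+\Oc(\lambda^{-2})$ for each fixed $\lambda$. This proves \eqref{delta}.

Write $v_{k,t}-u_{k,t}=\delta_t+e_{k,t}$, where $e_{k,t}$ is the difference of the errors of the two messages. All these vectors are bounded, so
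\[
\Delta_t=\sum_k\|e_{k,t}\|^2+\Oc(\|\delta_t\|),\qquad K^2\|v_t-u_t\|^2=\Big\|\sum_ke_{k,t}\Big\|^2+\Oc(\|\delta_t\|).
\]
The $2K$ errors involved are pairwise orthogonal given $\Fc_{t-2}$. The two leading terms therefore have the same conditional mean, and their expectations each sum over $t$ to at most $2KT\nu_T^2$.

The times with $I_t=0$ form an initial segment $1,\dots,m$, and $S_m\le\eta T+2b$. Use \eqref{ada} on this segment, and the last display with \eqref{delta} after it. This gives
\begin{align*}
\E S_T&\le\eta T+2b+\sum_{t\le T}\E[I_t\Delta_t]\le(\eta+2K\nu_T^2)T+o(T),\\
\E W_T&\le2\sqrt{\eta T+2b}+2b+\sum_{3\le t\le T}\E\big[I_t\gamma_{t-1}\|v_t-u_t\|^2\big]\\
&\le2\sqrt{\eta T}+\frac1K\,\E\sum_{t\le T}\frac{\Delta_t}{\sqrt{S_{t-2}}}+o(\sqrt T)
\le2\sqrt{\eta T}+\frac2K\sqrt{\E S_T}+o(\sqrt T),
\end{align*}
where the last step is \eqref{ada} again. By \eqref{gap},
\[
\sqrt T\,\E G_T\le\big(\sqrt2(1+D^2)+D\big)\frac{\nu_T}{\sqrt K}+(2+D^2)\sqrt\eta+o(1).
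\]
Since $D\le(1+D^2)/2$ and $\eta$ is arbitrary, the claim follows.\qed

\section{Proof of Theorem~\ref{thm:rel} (Q-GenX under relative noise)}\label{app:rel}
\subsection{Part (a): the rate}\label{app:rela}
We have $\beta\|a_t\|^2\le r_t$ and $\E\|v_{k,t}\|^2\le\kappa\E\|a_t\|^2$. Moreover,
\[
\sum_{t\le T}\E\|u_{k,t}\|^2\le2\kappa\sum_{t\le T}\E\big[\|a_t\|^2+K\beta^{-2}\gamma_t\|u_t\|^2\big].
\]
This is immediate for DA and OptDA. For DE, co-coercivity makes $A$ Lipschitz with constant $1/\beta$, so $\|A(X_t)\|\le\|a_t\|+\gamma_t\|u_t\|/\beta$; square this and use $\gamma_t\le K$. Hence, by \eqref{energy} and the definition of $R$,
\begin{equation}\label{self}
\E S_T\le1+2K\kappa\sum_{t\le T}\E\Big[\frac3\beta\,r_t+\frac{2K}{\beta^2}\,\gamma_t\|u_t\|^2\Big]\le1+(R-1)\sqrt{\E S_T}.
\end{equation}
As $\E S_T\ge1$, this forces $\sqrt{\E S_T}\le R$. Using \eqref{energy} once more,
\begin{equation}\label{sum}
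\sum_{t\ge1}\E r_t\le\Lambda R,\qquad \E\|\Xi_T\|^2\le\frac\kappa K\sum_{t\le T}\E\|a_t\|^2\le\frac{\kappa\Lambda R}{K\beta}.
\end{equation}
The first two terms of \eqref{gap} total at most $\Lambda R$, and \eqref{sum} bounds the third.\qed

\subsection{Part (b): from $\Oc(1/T)$ to $o(1/T)$}
Let $\rho=\sum_{t\ge1}r_t$ and $\Gamma=\sup_T\|\sum_{t\le T}a_t\|=\sup_T\|Y_{T+1}+\Xi_T\|$. We first check that both are integrable. By \eqref{sum} and Doob's $L^2$ maximal inequality, $\rho$ and $\sup_T\|\Xi_T\|$ are. To control $Y$, use $y^{4/3}\le\gamma y^2+\gamma^{-2}$, valid for $y\ge0$ and $\gamma>0$. With \eqref{energy}, it gives
\[
\E\|Y_{\tau+1}\|^{4/3}\le4\Lambda R+R^2/K^2
\]
for every bounded stopping time $\tau$. Stop when $\|Y_{t+1}\|$ first exceeds $\lambda$, or at time $T$, and let $T\to\infty$. Then $\mathbb P(\sup_t\|Y_t\|>\lambda)=\Oc(\lambda^{-4/3})$, so $\E\Gamma<\infty$.

Put $L=\rho+2D\Gamma$. For all $T$ and $x\in\Cc$,
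\begin{equation}\label{dom}
\sum_{t\le T}\ip{a_t}{Z_t-x}\le L .
\end{equation}
Thus $0\le TG_T\le L$. By dominated convergence, it suffices to prove $TG_T\to0$ on each path with $L<\infty$.

Let $x_T\in\Cc$ attain the gap. Co-coercivity and \eqref{dom} give
\[
0\le TG_T\le L-\beta\sum_{t\le T}\|a_t-A(x_T)\|^2 .
\]
Since $\beta\sum_t\|a_t\|^2\le L$, we get $\|A(x_T)\|^2\le4L/(\beta T)$. Choose a subsequence along which $TG_T$ tends to its upper limit and $x_T\to p\in\Cc$. Then $A(p)=0$, so the series $\sum_t\ip{a_t}{Z_t-p}$ has nonnegative terms, and it converges by \eqref{dom}. For $n<T$, apply monotonicity only to the terms after $n$:
\[
TG_T\le\|A(x_T)\|\sum_{t\le n}\|Z_t-x_T\|+\sum_{t>n}\ip{a_t}{Z_t-p}+2\Gamma\|x_T-p\| .
\]
For fixed $n$, the first and last terms vanish along the subsequence. The middle term vanishes as $n\to\infty$.\qed

\section{Examples limiting the dependence on the parameters}\label{app:ex}
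The first two examples have $d=1$, where quantization is exact for any fixed levels. They use the exact oracle, which satisfies both noise models for all $\sigma,c>0$.

\begin{example}[No bound uniform in $K$ and $T$]\label{ex1}
Let $A(x)$ be $x-1$ clipped to $[-1,1]$, which is $1$-co-coercive, and let $\Cc=[0,2]$. Run DE with $K\ge2$. Then $Z_1=K$ and $\Delta_1=4K$. For $t\ge2$ it follows that $\gamma_t\le\sqrt K/2$ and $|Z_t|\le t\sqrt K/2$. Testing the gap at $x=2$ gives
\[
G_T\ge K/T-T\sqrt K/2-2 .
\]
For every fixed $T$ this tends to infinity with $K$, while the expressions in \eqref{Abs} and \eqref{Rel} tend to zero.
\end{example}

\begin{example}[Continuity is needed]\label{ex2}
Let $A(x)$ be $-3$, $0$ or $1$ according as $x<\pi$, $x=\pi$ or $x>\pi$. Take $\Cc=[0,4]$ and run DE. The iterates are algebraic numbers, so they never equal $\pi$. Since $\Delta_t\le16K$, we have
\[
\gamma_t\ge\tfrac14\sqrt{K/t},\qquad \gamma_{t+1}/\gamma_t\to1,\qquad 0\le h_t:=\pi/\gamma_{t+1}-\pi/\gamma_t\to0 .
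\]
Put $z_t=Y_t+3-\pi/\gamma_t$. By induction $z_t<3$, $u_t=-3$, $Z_t-\pi=\gamma_tz_t$, and
\[
z_{t+1}=\begin{cases}z_t+3-h_t,&z_t<0,\\ z_t-1-h_t,&z_t>0.\end{cases}
\]
At least one of any four consecutive terms is negative. Eventually each negative term is at least $-1-o(1)$ and is followed by a term of at least $2-o(1)$. Pairing these terms gives $\sum_{t\le T}(Z_t-\pi)\ge(1-o(1))\sqrt{KT}/16$. Testing the gap at $x\downarrow\pi$ yields
\[
\liminf_{T\to\infty}\sqrt T\,G_T\ge\sqrt K/16 .
\]
So the growth in $K$ of the leading term in Theorem~\ref{thm:abs}(a) is attained.
\end{example}

\begin{example}[Extrapolation is needed]\label{ex3}
Identify $\R^2$ with $\mathbb C$ and put $A(x)=x/(\lambda(x)-i)$, where $\lambda(x)=\sqrt{\max\{|x|^2-1,0\}}$. This operator is continuous, has $|A(x)|=\min\{|x|,1\}$, and equals $ix$ on the unit disc $\Cc$. It is monotone: for $y=A(x)$ and $y'=A(x')$,
\[
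\ip{y-y'}{x-x'}=\lambda(x)\ip{y-y'}y+\lambda(x')\ip{y'-y}{y'}\ge0,
\]
because $\lambda(x)>0$ forces $|y|=1$. For $0<\sigma\le1$, let the oracle return $\pm\sigma$ with equal probability at $0$ and be exact elsewhere. Run DA with $K=1$ and no compression, so that $\epsilon_Q=0$.

Then $|Y_2|=\sigma$. By induction, for $t\ge2$ we have $S_{t-1}=1+|Y_t|^2$, $Z_t\in\Cc$, $v_t=iZ_t\perp Y_t$, and
\[
|Y_{t+1}|^2=|Y_t|^2+\frac{|Y_t|^2}{1+|Y_t|^2}.
\]
Hence $|Y_t|^2/t\to1$. Since $TG_T=|\sum_{t\le T}Z_t|=|Y_{T+1}-Y_2|$, we obtain $\sqrt T\,G_T\to1$, however small $\nu_T=\sigma$ is.
\end{example}

\end{document}
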